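# Bounding boundary artifacts in coercive total-variation restoration via planar flows: a sharp $(\log R)^{-3/2}$ law

Claude

*Autonomous unpublished manuscript*

## Abstract

Fast solvers for total-variation (TV) deblurring and super-resolution usually treat the image as periodic. We determine how far the resulting boundary error can travel for the standard isotropic TV with forward differences. Suppose that the quadratic part of the model has finite range and is coercive. This covers denoising, invertible finite blurs, and super-resolution with a Tikhonov term. Then the worst-case influence of the boundary on a pixel at distance $R$ has exact order $\alpha(\log R)^{-3/2}$, up to a term that decays exponentially, where $\alpha$ is the TV weight. For denoising, this order is attained by the periodic and Neumann restorations of a single image. It follows that a local algorithm needs a neighborhood of radius $\exp(\Theta((\alpha/\varepsilon)^{2/3}))$ to denoise large images with pixelwise accuracy $\varepsilon\ll\alpha$. For super-resolution without a Tikhonov term, and for denoising in three dimensions, the influence of prescribed exterior values need not decay at all.

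**Keywords:** total variation; boundary conditions; single image super-resolution; decay of sensitivity; planar flows; linearized alternating direction method

## 1 Introduction

In single image super-resolution one observes $y=\Phi Hx+v$. Here $H$ is a convolution with a finitely supported kernel, $\Phi$ keeps every $d$th pixel in each direction, and $v$ is noise. We consider the reconstruction model

$$\min_x\ \frac12\|y-\Phi Hx\|^2+\frac\gamma2\|x-\bar x\|^2+\alpha\sum_t|\nabla x(t)|,\qquad \alpha>0,\ \gamma\ge0,\tag{1.1}$$

where $\bar x$ is a reference image, $|\cdot|$ is the Euclidean norm, and

$$\nabla x(t)=\big(x(t+e_1)-x(t),\ x(t+e_2)-x(t)\big).$$

For $\gamma=0$ this is the model of Gao, Sun, Tong and Xu [1].$^{\rm a}$ If in addition $\Phi=H=I$, it is the usual discretization of Rudin–Osher–Fatemi denoising [2].

Model (1.1) has to be completed at the border of the image. The periodic completion makes the linear systems of the alternating direction method solvable by the FFT [3], but it creates artifacts. Reflective and unknown boundary conditions were introduced to avoid them [4, 5]. The linearized method of [1] is motivated by the remark that one cannot tell beforehand whether periodicity is acceptable. Behind this remark lies a quantitative question: *how much can the treatment of the border change a pixel at distance $R$ from it?*

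For coercive quadratic models the answer is exponentially small [6]. For anisotropic TV denoising it is $O(\alpha R^{-1}\log R)$, as recalled in Section 3.2. The isotropic model behaves very differently. Our contributions are the following.

1. If the quadratic part of (1.1) is coercive, the influence of the border is at most $C\alpha(\log R)^{-3/2}$ plus an exponentially decaying term. This holds for all data and all treatments of the border.
2. The order $(\log R)^{-3/2}$ is attained in every such model. For denoising, it is attained merely by exchanging Neumann and periodic conditions.
3. For denoising on large images, the same order is the best pixelwise accuracy of algorithms that read only an $R$-neighborhood. This gives an exponential lower bound on the iteration count of the method of [1], with accuracy measured in the maximum norm.
4. The influence of exterior values need not decay if $d\ge2$ and $\gamma=0$, or for denoising in three dimensions.

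All lower bounds concern worst-case data.

Section 2 characterizes differences of solutions. Section 3 states the results and discusses earlier work. Section 4 proves the upper bound, Section 5 constructs the extremal images, and Section 6 concludes.

## 2 Preliminaries

### 2.1 Variational reformulation of (1.1)

We work on $\mathbb Z^2$ and write $B_\rho=\{t:\|t\|_\infty\le\rho\}$. Put

$$G=H^\top\Phi^\top\Phi H+\gamma I,\qquad b=H^\top\Phi^\top y+\gamma\bar x,\qquad \operatorname{div}p(t)=\sum_{i}\big(p_i(t)-p_i(t-e_i)\big).$$

We call $x$ a *solution in $B_R$* if there is a field $p$ such that

$$p(t)\in\partial|\cdot|(\nabla x(t))\ \text{ for all }t,\qquad Gx-b=\alpha\operatorname{div}p\ \text{ on }B_R.\tag{2.1}$$

This is the optimality condition of (1.1) at the pixels of $B_R$. Hence a minimizer on a finite image, extended by zero, is a solution in $B_R$ whenever the treatment of the border leaves unchanged the terms that involve $B_R$.

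The two-sided estimate uses only the following property.

**Assumption (A).** The matrix $G$ is symmetric, $G_{st}=0$ for $\|s-t\|_\infty>w$, and $g_0I\preceq G\preceq g_1I$ on $\ell^2(\mathbb Z^2)$. Here $w\ge1$ is an integer and $g_0>0$.

Assumption (A) holds if $\gamma>0$. It also holds if $\gamma=0$, $d=1$ and the transfer function of $H$ has no zero. In both cases every bounded $b$ comes from bounded data. In the first case take $y=0$ and $\bar x=b/\gamma$. In the second take $y=H^{-\top}b$ and use Wiener's lemma.

Call a function $\delta$ and a field $q$ an *admissible pair* if, at every pixel,

$$|q|\le2,\qquad q\cdot\nabla\delta\ge\tfrac12|q|^2|\nabla\delta|.\tag{2.2}$$

**Lemma 2.1.**

(i) *If $x,x'$ are solutions in $B_R$ for the same $b$, with fields $p,p'$, then $\delta=(x-x')/\alpha$ and $q=p-p'$ form an admissible pair, and*
$$G\delta=\operatorname{div}q\quad\text{on }B_R.\tag{2.3}$$

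(ii) *If $(\delta,q)$ is admissible, then $q=p-p'$ with $p\in\partial|\cdot|(\nabla\delta)$ and $|p'|\le1$. If (2.3) also holds, then $\alpha\delta$ and $0$ are solutions in $B_R$ for $b=-\alpha\operatorname{div}p'$.*

*Proof.* (i) Where $\nabla x\ne0$ we have $p=\nabla x/|\nabla x|$, so $|q|^2\le2(1-p\cdot p')=2q\cdot p$. Thus $q\cdot\nabla x\ge\frac12|q|^2|\nabla x|$ everywhere. Likewise $-q\cdot\nabla x'\ge\frac12|q|^2|\nabla x'|$. Adding gives (2.2), and subtracting the equations (2.1) gives (2.3).

(ii) Where $\nabla\delta\ne0$ take $p=\nabla\delta/|\nabla\delta|$. Then $|p-q|^2=1-2q\cdot p+|q|^2\le1$. Elsewhere take $p=q/2$. The last assertion follows from (2.1). □

### 2.2 Some notations

The letters $c,C$ denote positive constants that depend only on $w,g_0,g_1$, unless stated otherwise. The $\ell^2$ norm over a set $S$ is $\|\cdot\|_S$.

We regard $q_i(t)$ as a flow $q_e$ along the edge $e=(t,t+e_i)$, so that $\operatorname{div}q$ is the net outflow. The edges $(t,t+e_1)$ and $(t,t+e_2)$ are *the edges of $t$*. Let $\partial_\rho$ be the set of the $4(2\rho+1)$ edges with exactly one endpoint in $B_\rho$, for integer $\rho$. For an admissible pair define

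$$E(\rho)=\sum_{B_\rho}\big(\delta^2+q\cdot\nabla\delta\big),\qquad \sigma(\rho)=\|\delta\|_{B_{\rho+1}\setminus B_{\rho-1}}.$$

Both summands in $E$ are nonnegative.

**Lemma 2.2.** *For every field $v$ and integer $\rho\ge1$,*
$$\sum_{B_\rho}\big(\delta\operatorname{div}v+v\cdot\nabla\delta\big)\le\sqrt2\,\sigma(\rho)\,\|v\|_{\partial_\rho}.\tag{2.4}$$
*Under (A), (2.2) and (2.3), for $\rho\le R$,*
$$\sum_{B_\rho}\big(\delta\operatorname{div}q+q\cdot\nabla\delta\big)\ge cE(\rho)-C\|\delta\|^2_{B_{\rho+w}\setminus B_\rho}.\tag{2.5}$$

*Proof.* The summand in (2.4) equals $\sum_i\big(v_i(t)\delta(t+e_i)-v_i(t-e_i)\delta(t)\big)$. The sum telescopes to the edges of $\partial_\rho$, and each value of $\delta$ occurs at most twice. The Cauchy–Schwarz inequality gives (2.4). For (2.5), apply Young's inequality to

$$\sum_{B_\rho}\delta\, G\delta\ge g_0\|\delta\|_{B_\rho}^2-g_1\|\delta\|_{B_\rho}\|\delta\|_{B_{\rho+w}\setminus B_\rho}.\qquad\square$$

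## 3 Main results

### 3.1 The decay law

**Theorem 3.1.** *Assume (A). Let $R\ge2$, and let $x,x'$ be solutions in $B_R$ for the same $b$ and $\alpha$. Then*

$$|x(0)-x'(0)|\le\frac{C\alpha}{(\log R)^{3/2}}+Ce^{-cR}\|x-x'\|_{B_{R+w}}.\tag{3.1}$$

*If $G=I$, the second term can be omitted.*

**Theorem 3.2.**

(i) *Assume (A). For every $R\ge2$ there are data with $\|b\|_\infty\le4\alpha$ and solutions $x,x'$ in $B_R$, with values in $[0,\alpha]$, such that*
$$x(0)-x'(0)\ge c\alpha(\log R)^{-3/2}.$$

(ii) *Consider denoising on an $n\times n$ image, $n\ge2^{11}$. There are data with $\|y\|_\infty\le4\alpha$ whose periodic restoration is identically zero, while their Neumann restoration is at least $c\alpha(\log n)^{-3/2}$ at a pixel at distance at least $n/16$ from the border.*

The Neumann restoration is the one in which differences across the border are set to zero.

Call a map from data to images *$R$-local* if its output at each pixel depends only on the data within distance $R$ of that pixel.

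**Corollary 3.3.** *Consider periodic denoising on an $n\times n$ image, with $R\ge3$ and $n\ge CR$. Among all $R$-local maps, the smallest worst-case distance to the minimizer in the maximum norm lies between $c\alpha(\log R)^{-3/2}$ and $C\alpha(\log R)^{-3/2}$. The lower bound uses only data with $\|y\|_\infty\le5\alpha$.*

For $\Phi=H=I$, with prescribed parameters and a local initial guess, $k$ iterations of the linearized method of [1] form an $O(k)$-local map. So do $k$ primal–dual iterations [7], or $k$ convolutional layers with filters of bounded width. To guarantee pixelwise accuracy $\varepsilon$ with $k\ge1$ steps, each of these needs

$$k\ge c\min\big\{n,\ \exp\big(c(\alpha/\varepsilon)^{2/3}\big)\big\}.$$

Neither coercivity nor planarity can be dropped from Theorem 3.1.

**Proposition 3.4.** *In each of the following cases there are bounded data and two different bounded images that are solutions in every $B_R$:*

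(i) *model (1.1) on $\mathbb Z^2$ with $d\ge2$, $\gamma=0$ and any finitely supported blur;*

(ii) *isotropic denoising with forward differences on $\mathbb Z^3$.*

*For every $R$, each image is the unique minimizer among the images that agree with it outside $B_R$.*

### 3.2 Related results

Exponential decay of sensitivity is known for banded linear systems [6]. It is also known for smooth graph-structured programs under uniform second-order and constraint regularity [8]. Theorem 3.2 shows that strong convexity and finite range do not give even polynomial decay for (1.1). Pixelwise statistical error bounds for TV denoising of piecewise constant signals are proved in [9]. They compare the estimate with the signal, whereas we compare two estimates for arbitrary data.

Anisotropic TV denoising splits into minimum cut problems [10]. For pure noise these are ground state problems of the random-field Ising model, where boundary influence decays exponentially [11].

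For arbitrary data, the anisotropic model admits a short level-set argument. There $\delta=\operatorname{div}q$, $|q_e|\le2$, and no edge carries flow towards a smaller value of $\delta$. Let $a=\delta(0)>0$ and $S_\rho=\{t\in B_\rho:\delta(t)\ge a\}$. Summing over $S_\rho$ gives $a|S_\rho|\le2(|S_{\rho+1}|-|S_\rho|)$. Hence $(1+a/2)^R\le(2R+1)^2$, and $a=O(R^{-1}\log R)$.

In the isotropic model, (2.2) constrains only the two edges of a pixel together. Flow may run downhill along one edge if it runs uphill along the other. A pixel can therefore act as a lever, which is the mechanism behind Theorem 3.2. A different defect of this discretization, its slow convergence under mesh refinement, is analyzed in [12].

Our upper bound starts from the energy method for Saint-Venant's principle [13]. With radial cut-offs that method gives only $(\log R)^{-1/2}$. The exponent $3/2$ comes from cut-offs that follow the flow lines of $q$. Decomposing a planar flow into non-crossing paths is a classical idea [14]. To our knowledge, the cut-offs of Lemma 4.2 and the two theorems are new.

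## 4 Global decay estimate

Throughout this section we assume (A), (2.2) and (2.3), and put $M=\|\delta\|_{B_{R+w}}$. We first bound the total energy in the interior.

**Lemma 4.1.** $E(R/2)\le C(1+e^{-cR}M^2)$.

*Proof.* We have $E(R)\le C(M^2+R^2)$, so we may assume that $R$ is large. Put $s=w+1$. For an integer $\rho$ with $\rho+s\le R$, let $\Delta=E(\rho+s)-E(\rho)$. Lemma 2.2 on $B_{\rho+1}$ with $v=q$ gives $E(\rho)\le C\Delta+C\sqrt{R\Delta}$. Thus, for some $c_1\in(0,1]$,

$$\Delta\ge c_1\min\{E(\rho),E(\rho)^2/R\}.$$

While $0<E(\rho)\le R$, each step of length $s$ decreases $1/E$ by at least $c_1/(2R)$. There are at least $R/(8s)$ steps between $R/2$ and $3R/4$. So either $E(R/2)\le16s/c_1$, or $E(3R/4)>R$. In the second case every later step multiplies $E$ by at least $1+c_1$, and $E(R/2)\le e^{-cR}E(R)$. □

In particular, the root mean square of $x-x'$ on $B_{R/2}$ is $O(\alpha/R)$, up to the exponential term. The remaining question is how much of the energy can be concentrated at one pixel. The next lemma is the only step of the upper bound that uses the topology of the plane.

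**Lemma 4.2.** *Let $q$ be any field with $|q_e|\le2$, let $1\le\rho_0<\dots<\rho_K$ be integers, and let $\ell>0$. Let $\mathcal E_j$ be the set of edges with an endpoint in $B_{\rho_j}$. For $1\le j\le K$ there are weights $\theta^j_e\in[0,1]$, $e\in\mathcal E_j$, such that, with $v^j_e=\theta^j_eq_e$:*

(a) *$\theta^j=1$ on $\mathcal E_0$;*

(b) *$|\operatorname{div}v^j|\le|\operatorname{div}q|$ on $B_{\rho_j}$;*

(c) *if both edges $e,e'$ of a pixel $t$ carry nonzero flow, then*
$$\sum_{j\ge1:\ t\in B_{\rho_j}}|\theta^j_e-\theta^j_{e'}|\le\sqrt2\,|q(t)|/\ell;$$

(d) *with $S_j=\sum_{B_{\rho_j}\setminus B_{\rho_0}}|\operatorname{div}q|$,*
$$\|v^j\|_{\partial_{\rho_j}}\le C\Big(\sqrt{\rho_0}+\sqrt{S_j}+\ell\sum_{i=1}^j\sqrt{\rho_i}\Big).$$

*Proof.* It suffices to treat fields whose values are multiples of $\omega=\ell/L$ for a positive integer $L$. For a general field, round towards zero, let $L\to\infty$, and pass to a subsequence along which the finitely many weights converge.

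*Step 1: strands and curves.* Draw each pixel as a small disc and each edge as a thin strip between two discs. In the strip of $e$, draw $|q_e|/\omega$ parallel *strands*, oriented with the flow.

On the circle bounding a disc, choose an incoming and an outgoing end that are consecutive among the unused ends, and *link* them by a straight segment. Repeat as long as possible. These segments do not cross, and exactly $|\operatorname{div}q(t)|/\omega$ *free ends* remain at $t$.

Let $Z_j$ be the set of strands of $\mathcal E_j$. The links at pixels of $B_{\rho_j}$ join these strands into disjoint simple *$j$-curves*, which we draw in the square $D_j=[-\rho_j-\frac12,\rho_j+\frac12]^2$. A $j$-curve is closed, or has a free end, or has both ends on $\partial D_j$. In the last case we call it a *$j$-chord*.

A *$j$-chain* is a sequence of strands of $Z_j$ in which successive strands are either linked at a pixel of $B_{\rho_j}$, or have consecutive ends on the circle of such a pixel. A step of the first kind costs $0$, and any other step costs $1$. Let $\operatorname{dist}_j$ be the least cost of a chain, and $\infty$ if there is none. An $i$-chain is a $j$-chain for $i\le j$.

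The open arc between consecutive ends meets no curve. Hence a $j$-chain can pass from one side of a $j$-chord to the other only by using a strand of that chord.

*Step 2: the weights.* Put $W_0=Z_0$. For $j\ge1$ and $z\in Z_j$, define

$$\varphi_j(z)=\Big(1-\frac{\operatorname{dist}_j(z,W_{j-1})}{L}\Big)_+,\qquad W_j=\{z\in Z_j:\operatorname{dist}_j(z,W_{j-1})\le L\}.$$

The sets $W_j$ increase. By induction, each strand of $W_j$ is joined to $W_0$ by a $j$-chain inside $W_j$. Let $\theta^j_e$ be the mean of $\varphi_j$ over the strands of $e$, and let $\theta_e^j=1$ if $e$ has none.

Property (a) is immediate. Since $\varphi_j$ is constant on $j$-curves, only free ends contribute to $\operatorname{div}v^j$. This gives (b).

For (c), let $z,z'$ have consecutive ends at $t$, and consider the indices $j\ge1$ with $t\in B_{\rho_j}$. We have $|\varphi_j(z)-\varphi_j(z')|\le1/L$. If this difference is nonzero, then both strands belong to $W_j$, so all later differences vanish. The sum of the differences over $j$ is therefore at most $1/L$.

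The two edges of $t$ point east and north. Their strands thus occupy $(|q_e|+|q_{e'}|)/\omega$ consecutive positions on the circle. For any two of these strands, the sum of the differences is at most $(|q_e|+|q_{e'}|)/\ell$. Averaging proves (c).

*Step 3: counting chords at one edge.* Fix $j\ge1$. The *generation* of a $j$-curve that meets $W_j$ is the least $i$ for which it meets $W_i$. We claim that, for $1\le i\le j$ and $e\in\partial_{\rho_j}$,

$$\text{at most }4L\text{ strands of }e\text{ belong to }j\text{-chords of generation }i.\tag{4.1}$$

A chord $\Gamma$ of generation $i$ avoids the *core*, the connected set formed by the discs of $B_{\rho_0}$ and the strips of $\mathcal E_0$. Call the side of $\Gamma$ that contains the core its inner side. By the chain properties above, all of $W_{i-1}$ lies on that side. Put

$$\tau(\Gamma)=\min\{\operatorname{dist}_i(z,W_{i-1}):z\in\Gamma\cap Z_i\}\in\{0,\dots,L\}.$$

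Let $\Gamma'$ be another chord of generation $i$, lying on the outer side of $\Gamma$. A cheapest $i$-chain from $W_{i-1}$ to $\Gamma'$ must visit $\Gamma$, and afterwards it pays at least $1$ to leave $\Gamma$. Thus $\tau(\Gamma)<\tau(\Gamma')$.

The strands of $e$ all have the same orientation, so no chord has both ends on $e$. The chords counted in (4.1) are therefore distinct. Of any three of them, the one that is in the middle on $e$ separates the other two. They cut $D_j$ into a linearly ordered family of regions, one of which contains the core. Moving away from that region in either direction, $\tau$ strictly increases. So there are at most $2(L+1)\le4L$ chords, which proves (4.1).

*Step 4: proof of (d).* The function $\varphi_j$ vanishes on curves that avoid $W_j$. We divide the other curves into classes. For each class, consider the vector whose entry at $e\in\partial_{\rho_j}$ is $\omega$ times the number of strands of $e$ in that class. The sum of these vectors dominates $|v^j|$. We estimate each one by $\|\cdot\|_2^2\le\|\cdot\|_\infty\|\cdot\|_1$.

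The first class consists of the curves that have generation $0$ or a free end. A curve of generation $0$ that reaches $\partial D_j$ uses a strand of $\partial_{\rho_0}$, so there are at most $C\rho_0/\omega$ such curves. The other curves of this class have a free end outside $B_{\rho_0}$, so they number at most $S_j/\omega$. The entries of the vector are at most $2$, and its norm is at most $C\sqrt{\rho_0+S_j}$.

Closed curves contribute nothing. It remains to treat the $j$-chords of generation $i$, for each $1\le i\le j$. Such a chord contains an $i$-curve that meets $W_i$ and avoids $W_{i-1}$. This curve is part of a chord, so it is not closed and has no free end. It is thus an $i$-chord of generation $i$.

By (4.1) with $j=i$, there are at most $CL\rho_i$ such $i$-chords. The vector of this class therefore has sum at most $C\ell\rho_i$. By (4.1), its entries are at most $4\ell$. Its norm is at most $C\ell\sqrt{\rho_i}$. Adding over the classes gives (d). □

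We now test the equation with these cut-offs.

**Lemma 4.3.** *Let $r\ge w+1$ and $K\ge1$ be integers with $4^{K+1}r\le R$, and put $m=E(4^{K+1}r)-E(r)$. Then*

$$E(r)\le C\Big(m+(m/K)^{3/4}+2^{-K/2}m^{1/2}\Big).\tag{4.2}$$

*Proof.* For $0\le i\le2K+1$, let $m_i$ be the sum of $\delta^2$ over $B_{2^{i+1}r}\setminus B_{2^ir}$. Then $\sum_i m_i\le m$. Put $\rho_0=r+w$ and $r_j=2^{K+j}r$. By averaging, for $1\le j\le K$ we can choose an integer $\rho_j\in(r_j,2r_j)$ with

$$\sigma(\rho_j)^2\le Cm_{K+j}/r_j.$$

Apply Lemma 4.2 to these radii. From (2.3), the finite range of $G$ and the Cauchy–Schwarz inequality,

$$S_j\le C\sum_{i\le K+j+1}2^ir\sqrt{m_i},\qquad\text{hence}\qquad \sum_{j=1}^K\frac{S_j}{r_j}\le C\sum_i\sqrt{m_i}\le C\sqrt{Km}.\tag{4.3}$$

Use (2.4) with $v=v^j$ and $\rho=\rho_j$, and sum over $j$. By (d) and (4.3), the right-hand sides total at most

$$C\sum_{j=1}^K\sqrt{m_{K+j}}\Big(2^{-(K+j)/2}+\ell+\sqrt{S_j/r_j}\Big)\le C\Big(2^{-K/2}m^{1/2}+\ell\sqrt{Km}+K^{1/4}m^{3/4}\Big).\tag{4.4}$$

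Consider next the left-hand sides. By (a) and (2.5), the pixels of $B_{\rho_0}$ contribute at least $cE(r)-Cm$ for each $j$. By (b), the terms $\delta\operatorname{div}v^j$ on $B_{\rho_j}\setminus B_{\rho_0}$ contribute at least $-\sum|\delta||G\delta|\ge-Cm$ for each $j$.

There remain the terms $v^j\cdot\nabla\delta$ outside $B_{\rho_0}$. If one component of $q(t)$ vanishes, the term at $t$ is a nonnegative multiple of $q\cdot\nabla\delta\ge0$. Otherwise,

$$v^j\cdot\nabla\delta\ge\theta^j_e\,q\cdot\nabla\delta-|\theta^j_e-\theta^j_{e'}|\,|q|\,|\nabla\delta|.$$

By (c) and (2.2), the sum over $j$ at this pixel is at least

$$-\frac{\sqrt2}{\ell}|q|^2|\nabla\delta|\ge-\frac{2\sqrt2}{\ell}\,q\cdot\nabla\delta.$$

The left-hand sides therefore total at least $K(cE(r)-Cm)-Cm/\ell$. Compare this with (4.4), divide by $K$, and choose $\ell=(m/K)^{1/4}$. If $m=0$, any $\ell$ will do. □

*Proof of Theorem 3.1.* Take $(\delta,q)$ from Lemma 2.1. If $e^{-cR}M^2\ge1$, with $c$ as in Lemma 4.1, that lemma gives (3.1), since $\delta(0)^2\le E(R/2)$. Otherwise $E(R/2)\le C_1$ for a constant $C_1$. We may then assume that $R\ge2(w+1)$ and $\delta(0)\ne0$.

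Suppose that in Lemma 4.3 we have $f=E(r)>0$ and $K\ge f^{-1/3}$. Then $(f/K)^{3/4}\le f$ and $2^{-K/2}\le CK^{-3/2}\le C\sqrt f$. If $m\le\eta f$ with $\eta\le1$, inequality (4.2) gives $f\le C\sqrt\eta\,f$. This is false for a small constant $\eta>0$. Consequently,

$$K\ge E(r)^{-1/3}\quad\Longrightarrow\quad E(4^{K+1}r)\ge(1+\eta)E(r).\tag{4.5}$$

Define

$$R_0=w+1,\qquad f_i=(1+\eta)^iE(R_0),\qquad K_i=\lceil f_i^{-1/3}\rceil,\qquad R_{i+1}=4^{K_i+1}R_i.$$

By (4.5), $E(R_i)\ge f_i$ as long as $R_i\le R/2$. Let $I$ be the first index with $f_I>C_1$. Then $R_I>R/2$. For $i<I$ we have $f_i\le C_1$, hence $K_i+1\le Cf_i^{-1/3}$. Summing the geometric series gives

$$\log R\le\log(2R_0)+C\sum_{i<I}f_i^{-1/3}\le Cf_0^{-1/3}.$$

Thus $\delta(0)^2\le f_0\le C(\log R)^{-3}$, which proves (3.1).

If $G=I$, then $|\delta|=|\operatorname{div}q|\le8$ on $B_R$. This settles bounded $R$. For large $R$, apply (3.1) with $w=1$ and radius $R-1$. The exponential term is then absorbed by the first term. □

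## 5 Extremal images

We build a binary tree of plateaus joined by levers. Towards the root, each lever doubles the displacement $\delta$ and loses a fraction of order $1/K$ of the energy.

**Lemma 5.1.** *Assume (A), and let $K\ge4$ be an integer. There is a finitely supported admissible pair with $0\le\delta\le1$ and $\delta(t_0)=cK^{-3/2}$ at a prescribed pixel $t_0$. It satisfies $G\delta=\operatorname{div}q$ in all rows up to a row $h_*$ that lies at least $2^{K+4}$ above $t_0$.*

*Proof.* Assumption (A) is invariant under a change of origin, so we may choose convenient coordinates.

*Step 1: cells.* Write $T(t)=\{t,t+e_1,t+e_2\}$ for the stencil of $t$. The set

$$Q=T(0,0)\cup T(1,0)\cup T(1,1)\cup T(2,-1)$$

contains one pixel from each residue class modulo $3$. Thus the *cells* $[i,j]=Q+(3i,3j)$ tile $\mathbb Z^2$. The edges of these four stencils connect $Q$. Moreover:

- $T(2,0)$ lies in $[0,0]\cup[1,0]$ and meets both cells;
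- $T(1,2)$ lies in $[0,0]\cup[0,1]$ and meets both cells;
- for $t=(2,1)$, the pixels $t$, $t+e_1$, $t+e_2$ lie in $[0,0]$, $[1,0]$, $[0,1]$, respectively.

Call two cells adjacent if their indices differ by $\pm e_1$ or $\pm e_2$. Suppose that $\delta$ is constant on a connected set of cells. Translates of the first six stencils then connect its pixels, and $\nabla\delta=0$ on the stencils used. Along a spanning tree of their edges we can realize any divergence of sum zero, with each edge flow bounded by the $\ell^1$ norm of that divergence. We call this *routing*.

*Step 2: the tree.* Put $h_k=2^{k+2}-4$. For $0\le k\le K$ and $0\le i<2^k$, let $r=h_k+2(2^k-i)$. The $i$th *rod* of level $k$ consists of the cells with indices in

$$\big(\{4i\}\times[h_k,r]\big)\cup\big([4i,8i+4]\times\{r\}\big)\cup\big(\{8i,8i+4\}\times[r,h_{k+1}-1]\big).\tag{5.1}$$

It has a stem, a horizontal bar and two prongs, and contains at most $C2^k$ cells. Rods with larger $i$ turn lower and end further right, so the rods are disjoint. For $k<K$, the two prongs are continued by the stems of two rods of level $k+1$, the *children*.

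Put $\kappa=\lceil\log_4K\rceil$. For $-\kappa\le k<0$, the single cell $[0,k]$ is a rod of level $k$. Its only child is the rod above it. The rod of level $-\kappa$ is the *root*, and $t_0=(0,-3\kappa)$. Set

$$\delta=a\,2^{-(k+\kappa)}\ \text{ on rods of level }k,\qquad \delta=0\ \text{ elsewhere},\qquad a=c_2K^{-3/2},$$

where $c_2$ will be small.

We work in the window of cells with indices in $[-w-2,\,2^{K+3}+w+2]\times[-\kappa-w-2,\,h_{K+1}-1]$. Its cells outside the rods form the *ground*. Put $h_*=3h_{K+1}-2$. Each cell of the top row has exactly one pixel above row $h_*$, its *apex*. In rows up to $h_*$, the function $G\delta$ vanishes outside the window.

*Step 3: levers.* For a rod $u$ whose lowest cell is $[i,j]$, let $t_u=(2,1)+(3i,3j-3)$. If $u$ is not the root, then $t_u$ lies in its parent, $t_u+e_1$ lies in the ground, and $t_u+e_2$ lies in $u$. Writing $\delta_u$ for the value on $u$, we have $\nabla\delta(t_u)=-\delta_u(2,1)$. Put

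$$q(t_u)=F_u\Big(-\frac12-\frac1K,\ 1\Big).$$

If $0\le F_u\le1/(2K)$, then (2.2) holds at $t_u$, because

$$q\cdot\nabla\delta=\frac{2\delta_uF_u}{K}\ge\sqrt5\,\delta_uF_u^2\ge\frac12|q|^2|\nabla\delta|.$$

This lever delivers $F_u$ to $u$. It draws $(\frac12-\frac1K)F_u$ from the parent and the rest from the ground. For the root we have $\nabla\delta(t_u)=(0,a)$, and we put $q(t_u)=(0,F_u)$. This also satisfies (2.2) in the same range of $F_u$.

For a rod $v$ with $n_v\in\{1,2\}$ children, let $s_v=\sum_{t\in v}G\delta(t)$. We balance $v$ by setting, for each child $u$,

$$F_u=\frac{F_v+s_v}{n_v(\frac12-\frac1K)}.\tag{5.2}$$

Let $\Pi_k=(1-2/K)^{-(k+\kappa)}\,2^{\min(k,0)+\kappa}$. For $u$ of level $k$, (5.2) gives

$$F_u=\Pi_k\Big(F_{\rm root}+\sum_{v\text{ ancestor of }u}\frac{s_v}{\Pi_{\operatorname{level}(v)}}\Big).$$

An ancestor of level $k'<0$ contributes at most $Ca4^{-(k'+\kappa)}$ in absolute value. An ancestor of level $k'\ge0$ contributes at most $Ca4^{-\kappa}\le Ca/K$. So the sum is at most $C_2a$ in absolute value. Take $F_{\rm root}=C_2a$. Since $\Pi_k\le C2^\kappa\le C\sqrt K$, we obtain

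$$0\le F_u\le Ca\sqrt K=Cc_2/K.\tag{5.3}$$

For small $c_2$, all levers are therefore admissible.

*Step 4: the ground.* Every connected component $U$ of the ground reaches the top row. To see this, move up when the cell above is ground, and otherwise move right. An upward move is blocked only beneath the root or a bar. By (5.1), the cell to the right is then ground.

The rods form a plane tree whose branches run from the root to the top row. Hence all rod cells adjacent to $U$ lie on at most two branches. In particular, $O(K)$ levers draw from $U$. By (5.3), they draw at most $Cc_2$ in total.

If $G\delta(t)\ne0$ at $t\in U$, then $t$ is within distance $w$ of a rod. It is therefore within distance $C$ of a rod cell adjacent to $U$. Levels change by at most one per row of cells, so $|G\delta(t)|$ is at most $C$ times the value of $\delta$ on that cell. Along one branch these values sum to at most $Ca(1+K2^{-\kappa})\le Cc_2/K$. Hence $\sum_U|G\delta|\le Cc_2$.

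*Step 5: routing.* Subtract the divergence of the lever flows from $G\delta$. On each rod of level less than $K$, the remainder has sum zero by (5.2), and we route it. On each rod of level $K$ and each ground component, we route the remainder in rows up to $h_*$ and let one apex absorb the balance.

All the $\ell^1$ norms involved are at most $Cc_2$. For small $c_2$, every routed edge flow is thus at most $1/100$ in absolute value. Routed flows occur only where $\nabla\delta=0$, so (2.2) holds everywhere. Finally, $h_*=3\cdot2^{K+3}-14\ge2^{K+4}$. □

*Proof of Theorem 3.2.* (i) Apply Lemma 5.1 with $t_0=0$ and $K=\max\{4,\lceil\log_2R\rceil\}$, and then Lemma 2.1(ii).

(ii) Take $G=I$, $w=1$, and the largest $K$ with $2^{K+7}\le n$. The window is at most $n/4$ pixels wide and high. Place it so that $t_0$ is in a middle column and $h_*$ is the last row of the image, and discard the apexes. Then $t_0$ is at distance at least $n/16$ from the border.

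On the torus, the flows into the discarded apexes now enter row $0$. Let $f_i$ be the flow entering column $i$, so that $|f_i|\le1/100$. Write $f_i=\bar f+\tilde f_i$, where $\bar f$ is the mean. Put $n'=\lfloor n/2\rfloor$ and $\beta=\bar f/(n'+1)$. Set $\delta=-\beta$ in rows $0,\dots,n'$. For $0\le j<n'$ put

$$q_1(i,j)=\frac1{n'}\sum_{i'\le i}\tilde f_{i'},\qquad q_2(i,j)=\beta(n'-j)+\tilde f_i\Big(1-\frac{j+1}{n'}\Big).$$

Direct substitution gives $\operatorname{div}q=-\beta$ in rows $0,\dots,n'$. Thus $\delta=\operatorname{div}q$ on the whole torus, and $|q|\le1$.

Let $\nabla^N$ be the Neumann gradient. Apart from the levers, $q$ vanishes wherever $\nabla^N\delta\ne0$. In the last row this holds because only translates of $T(1,1)$ carry flow, and their horizontal difference is zero.

Put $p=\nabla^N\delta/|\nabla^N\delta|$ where this is defined, and $p=0$ elsewhere. Then $p$ has no flow across the border. As in Lemma 2.1, $p'=p-q$ satisfies $|p'|\le1$. For $y=-\alpha\operatorname{div}p'$ we get

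$$0-y=\alpha\operatorname{div}p',\qquad \alpha\delta-y=\alpha\operatorname{div}p.$$

These are the periodic optimality condition for $0$ and the Neumann optimality condition for $\alpha\delta$. Both minimizers are unique by strict convexity. □

*Proof of Corollary 3.3.* For the upper bound, output at each pixel the central value of the Neumann restoration of its $R$-neighborhood. This restoration and the periodic minimizer are both solutions in the concentric square of radius $R-1$, so Theorem 3.1 applies.

For the lower bound, place the entire pair used in Theorem 3.2(i) inside the image, which is possible for $n\ge CR$. With $p,p'$ from Lemma 2.1(ii), put

$$y=\alpha\delta-\alpha\operatorname{div}p,\qquad y'=-\alpha\operatorname{div}p'.$$

The minimizers are $\alpha\delta$ and $0$, while $y=y'$ within distance $R$ of $t_0$. An $R$-local map returns the same value at $t_0$ for both data sets. For one of them its error is at least $\alpha\delta(t_0)/2$. □

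## 6 Conclusions

For coercive finite-range models with the standard isotropic TV, and up to exponentially decaying terms, the border changes the interior by $O(\alpha/R)$ in root mean square. At a single pixel the worst case is $\Theta(\alpha(\log R)^{-3/2})$. A periodic solver followed by cropping is therefore reliable on average with a modest margin, whereas a pixelwise guarantee for all data requires an exponentially large one.

The extremal images are highly structured, and we have not optimized the constants. We leave open whether random noise forces faster decay, and what happens for $d=1$, $\gamma=0$ when the transfer function has zeros.

## Appendix: Proof of Proposition 3.4

(i) Consider images $v(t_1)$ with $v$ supported in $\{1,\dots,L\}$. The condition $\Phi Hv=0$ imposes at most $L/d+O(1)$ linear equations. Since $d\ge2$, for large $L$ it has a solution with $\max|v|=1$. Put

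$$x(t)=\min\Big\{1,\max\Big\{0,\frac{t_1}{L+1}\Big\}\Big\},\qquad x'(t)=x(t)+\frac{v(t_1)}{2(L+1)},\qquad y=\Phi Hx.$$

Both images fit the data exactly, are nondecreasing in $t_1$, and are constant in $t_2$. Hence both satisfy (2.1) with $p\equiv e_1$.

If $z$ agrees with $x$ outside $B_R$, then replacing $x$ by $z$ increases the objective by

$$\frac12\|\Phi H(z-x)\|^2+\alpha\sum_t\big(|\nabla z|-e_1\cdot\nabla z\big).$$

This vanishes only if $z$ is constant on columns, which forces $z=x$. The same argument applies to $x'$.

(ii) Lemma 2.1 holds in any dimension, and the uniqueness assertion follows from strict convexity. It suffices to find a bounded admissible pair with $\delta\not\equiv0$ and $\delta=\operatorname{div}q$ on all of $\mathbb Z^3$. Now $T(t)=\{t,t+e_1,t+e_2,t+e_3\}$, and the second coordinate is vertical.

Regard the rods (5.1) as polygonal trees, and stack the following levels for $j=0,1,\dots$:

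- level $2j$ consists of copies of planar level $j$ in the planes $t_3=4i$, $0\le i<2^j$;
- level $2j+1$ consists of copies of planar level $j$ in the planes $t_1=4i$, $0\le i<2^{j+1}$.

Magnify by $10$, and let each prong end two pixels below the first point of its child. Replace each rod by the union of the stencils $T(t)$ over its lattice points. These thickened rods are disjoint, and a rod of level $k$ has at most $C2^{k/2}$ pixels. Put $\delta=a(4/7)^k$ on level $k$, and $\delta=0$ elsewhere.

For a rod $u$ other than the root, let $t_u$ be the pixel just below its first point. Then $\nabla\delta(t_u)=-\frac14\delta_u(7,3,7)$. If $v$ is the parent of $u$, put

$$q(t_u)=F_u\Big(-\frac9{20},\,1,\,0\Big),\qquad F_u=\frac{10}{11}\Big(F_v+\sum_{t\in v}\delta(t)\Big),\qquad F_{\rm root}=0.$$

Since $\frac{11}{10}\cdot\frac47\sqrt2<1$, we have $0\le F_u\le Ca(10/11)^k$ at level $k$. Also $q\cdot\nabla\delta=\frac3{80}\delta_uF_u$ at $t_u$, so (2.2) holds there for small $a$. The recursion balances every rod, and we route inside the rods with flows of size at most $Ca$.

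It remains to supply $\frac9{20}F_u$ to the pixel $t_u+e_1$. Bring this flow from infinity down the vertical line through $t_u+(5,0,-5)$, then straight to $t_u+(1,0,-5)$, and then straight to $t_u+e_1$.

All stencils used by this path avoid the rods. For the vertical line, this holds because every rod pixel has $t_1$ or $t_3$ congruent to $0$ or $1$ modulo $40$. For the rest of the path, note that rod pixels within distance $7$ of $t_u$ have third coordinate at least that of $t_u$, and that $t_u+e_1$ is not a rod pixel.

Each vertical line serves at most one lever per level, so it carries at most $Ca$. For a small absolute constant $a>0$, the pair is admissible and $\delta=\operatorname{div}q$ everywhere. □

## Endnotes

$^{\rm a}$ We read the isotropic TV of [1] in the customary pixelwise sense.
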